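\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Error Bound\\ for Predicting Grades}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A student's final score can be predicted from the scores of similar students in earlier years. The algorithm of Meier, Xu, Atan and van der Schaar does so by choosing, among several neighborhoods of the student, the one with the smallest sample variance. The proof of its error bound relies on Hoeffding's inequality and on the concentration theorem of Maurer and Pontil, which in turn rests on the entropy method. This paper gives a short proof that needs neither result. We compare two sample variances directly, using only the inequalities of Jensen, Markov and Cauchy--Schwarz. Under the hypotheses used in the original proof, the resulting bound is stronger: one of its three terms disappears, the leading constant falls from 4 to 3, and the remaining exponent is four times as large.
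\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} early grade prediction is useful to an instructor only if it can be trusted. Meier, Xu, Atan and van der Schaar \cite{meier} predict the part of a student's score that is still to be earned by averaging over a neighborhood of past students. Their main theorem bounds the probability that this prediction is off by $\epsilon$ or more.

The difficult part of the theorem is the choice of the neighborhood. The algorithm sees only sample variances, and these are dependent because the neighborhoods overlap. Moreover, the bound is exponential in the squared gap between \emph{standard deviations}, which for small variances is much larger than the squared gap between variances. Reference \cite{meier} handles this by showing that every sample standard deviation is close to its true value, for which it imports a theorem from \cite{maurerpontil}.

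In this paper we avoid estimating standard deviations. A wrong choice requires one sample variance to fall below another, and a single exponential moment bounds the probability of that event. The gap between standard deviations appears when the base of the exponential is optimized.

Our contributions are the following.
\begin{enumerate}
\item We prove the theorem of \cite{meier} without citing any concentration result. The argument consists of one moment estimate, one application of Cauchy--Schwarz and one second moment.
\item We improve every term of the bound.
\item We state the two hypotheses that the original proof uses implicitly. We show that the one on the current student cannot be dropped, and we also cover random neighborhood sizes.
\end{enumerate}

Section \ref{sec:related} reviews earlier work and credits the ideas we use. Section \ref{sec:formalism} describes the model and states the results, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

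\section{Related Work}
\label{sec:related}

The only earlier proof of the error bound that we know is the one in \cite{meier}. It separates three errors: selecting a wrong neighborhood, misestimating the mean of the right one, and the deviation of the student from that mean. They are controlled by \cite[Thm.~10]{maurerpontil}, Hoeffding's inequality \cite{hoeffding} and Chebyshev's inequality, respectively. The first of these results needs a concentration theorem for self-bounding functions, proved by the entropy method in \cite{maurer}. It also needs a fourth-moment computation to verify self-boundedness, and a conversion from variances to standard deviations. We keep from \cite{meier} the distinction between a right and a wrong selection and the union bound over neighborhoods.

Other works bound the deviations of a single sample variance \cite{bentkus,peel,nguyen,martinez}. Closest to our approach are \cite{peel} and \cite{nguyen}, which treat it as a U-statistic, apply a Bernstein inequality and solve for the standard deviation. Substituting \cite[Prop.~2]{nguyen} into the proof of \cite{meier} gives an exponent of about $n\Delta^2/17$ in the notation below, short of the required $(n-1)\Delta^2/8$. Reference \cite{khurshid} compares the sample variances of independent bandit arms, but its exponent involves the squared gap between variances.

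Two ideas in our proof are classical. First, Fact \ref{fact:moment} is an instance of Hoeffding's method for U-statistics \cite[Sec.~5]{hoeffding}, which averages over disjoint pairs and applies Jensen's inequality. We include its proof and claim no novelty for it. Second, the optimization in Lemma \ref{lemma:selection} is the usual Chernoff calculation for a difference of two Poisson variables. Its exponent, of the form $(\sqrt a-\sqrt b)^2$, is familiar from community detection \cite{abbe}. What we add is the observation that these two steps, joined by Cauchy--Schwarz, settle the selection problem for overlapping samples directly. Table \ref{tab:comparison} compares the two proofs.

\begin{table}[!t]
\caption{Comparison With the Original Proof}
\label{tab:comparison}
\centering
\begin{tabular}{l|c|c}
 & \cite{meier} & This Paper\\ \hline
Maurer--Pontil Theorem & Used & Not Used\\ \hline
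Hoeffding's Inequality & Used & Not Used\\ \hline
Terms in the Bound & 3 & 2\\ \hline
Variance Term & $4\sigma_*^2/\epsilon^2$ & $3\sigma_*^2/\epsilon^2$\\ \hline
Selection Prefactor & $2M$ & $M-1$\\ \hline
Selection Exponent & $(n-1)\Delta^2/8$ & $(n-1)\Delta^2/2$
\end{tabular}
\end{table}

\section{Formalism, Algorithm and Analysis}
\label{sec:formalism}

This section recalls the setting of \cite{meier} and states our bound. As in the original theorem, the student, the time $k$, the feature vector and the radii are fixed, so we omit them from the notation.

\subsection{Definitions and System Description}

A course has $K$ assessments with nonnegative weights $w_1,\ldots,w_K$ that sum to one. A student earns scores $a_1,\ldots,a_K\in[0,1]$. At time $k$ the feature vector $\mathbf{x}=(a_1,\ldots,a_k)$ is known. The overall score $z$ and the residual $c\in[0,1]$ are
\begin{equation}
z=\sum_{l=1}^{k}w_la_l+c,\qquad c=\sum_{l=k+1}^{K}w_la_l .
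\label{eq:score}
\end{equation}

Let $r_1,\ldots,r_M$ be given radii, with $M\ge2$. The neighborhood $B_m$ consists of the past students whose feature vectors are within distance $r_m$ of $\mathbf{x}$. We write $n_m=|B_m|$ and $n=\min_m n_m$. Let $f_m$ be the population distribution of the residual, conditional on the feature vector being within distance $r_m$ of $\mathbf{x}$. Its mean is $\mu_m$ and its standard deviation is $\sigma_m$. If $X_1,\ldots,X_{n_m}$ are the residuals observed in $B_m$, their sample mean and sample variance are
\begin{equation*}
\hat\mu_m=\frac1{n_m}\sum_{t=1}^{n_m}X_t,\qquad
s_m^2=\frac1{n_m-1}\sum_{t=1}^{n_m}(X_t-\hat\mu_m)^2 .
\end{equation*}
Let $m^*$ be an index that minimizes $\sigma_m$. A subscript $*$ stands for $m^*$. The gap to the second best neighborhood is
\begin{equation*}
\Delta=\min_{m\ne m^*}(\sigma_m-\sigma_*)\ge0 .
\end{equation*}

\subsection{Problem Formulation}

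The algorithm of \cite{meier} maximizes the confidence $1-s_m^2/\epsilon^2$. In other words, it selects an index $\hat m$ that minimizes $s_m^2$, and ties may be broken in any way. Its prediction $\hat z$ is obtained by replacing $c$ with $\hat\mu_{\hat m}$ in (\ref{eq:score}). Hence
\begin{equation}
z-\hat z=c-\hat\mu_{\hat m}.
\label{eq:error}
\end{equation}
The theorem of \cite{meier} states that, for $\epsilon>0$,
\begin{multline}
P\big[|z-\hat z|\ge\epsilon\big]\le\frac{4\sigma_*^2}{\epsilon^2}
+2e^{-n\epsilon^2/2}\\
+2Me^{-(n-1)\Delta^2/8}.
\label{eq:original}
\end{multline}
Its proof uses two hypotheses that do not appear in its statement.

\begin{assumption}
\label{as:sample}
For each $m$, the residuals in $B_m$ are $n_m\ge2$ independent draws from $f_m$, where $n_m$ is a given number. The dependence between different neighborhoods is arbitrary.
\end{assumption}

\begin{assumption}
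\label{as:student}
The residual of the current student satisfies $\E(c-\mu_*)^2\le\sigma_*^2$. This holds in particular if $c$ has distribution $f_{m^*}$.
\end{assumption}

Assumption \ref{as:sample} is used in \cite{meier} when the two concentration theorems are applied to each neighborhood. Assumption \ref{as:student} is used in step ($g$) of that proof, where Chebyshev's inequality is applied to $c$ with the mean and variance of $f_{m^*}$. We need nothing further. In particular, $c$ may depend on the past data.

\subsection{Error Bound, Regression Setting}

\begin{theorem*}
Let Assumption \ref{as:sample} hold and put $\rho^2=\E(c-\mu_*)^2$. For every $\epsilon>0$,
\begin{equation}
P\big[|z-\hat z|\ge\epsilon\big]\le\frac{2\rho^2+\sigma_*^2}{\epsilon^2}
+(M-1)e^{-\lfloor n/2\rfloor\Delta^2}.
\label{eq:general}
\end{equation}
If Assumption \ref{as:student} holds as well, then
\begin{equation}
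P\big[|z-\hat z|\ge\epsilon\big]\le\frac{3\sigma_*^2}{\epsilon^2}
+(M-1)e^{-(n-1)\Delta^2/2},
\label{eq:main}
\end{equation}
and therefore (\ref{eq:original}) holds.
\end{theorem*}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

The two terms of (\ref{eq:main}) have separate meanings. The first is the cost of predicting from the best neighborhood, including the estimation of its mean. The second is the cost of not knowing which neighborhood is best.

\subsection{Role of the Assumptions}

Without a condition such as Assumption \ref{as:student}, the bound (\ref{eq:original}) is false, because a student can be untypical of every neighborhood. For example, let $K=2$, $k=1$ and $w_1=w_2=1/2$. Let $a_1$ take the values $0$, $1/2$ and $1$ with probabilities $0.005$, $0.495$ and $0.5$. Let $a_2=0$ if $a_1=1/2$, and $a_2=1$ otherwise. Take $\mathbf{x}=0$, the usual distance, $r_1=1/2$, $r_2=1$ and $\epsilon=1/4$. Then $\sigma_1^2=0.0099/4<\sigma_2^2$. As the number of past students grows, the prediction of the residual tends to $\mu_1=0.005$, whereas $c=1/2$. The left side of (\ref{eq:original}) thus tends to $1$ and the right side to $0.1584$. The bound (\ref{eq:general}) accounts for such students through $\rho$.

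Assumption \ref{as:sample} follows \cite{meier} in treating the neighborhood sizes as given. This is an idealization, since the sizes are random when past students are drawn from a population. The same moment estimate covers that case.

\begin{proposition*}
Suppose that the past students are independent and identically distributed, that each neighborhood has positive probability, and that Assumption \ref{as:student} holds. For every $\epsilon>0$,
\begin{multline*}
P\big[|z-\hat z|\ge\epsilon,\ n\ge2\big]\\
\le\frac{3\sigma_*^2}{\epsilon^2}+2(M-1)\,\E\, e^{-(n-1)\Delta^2/2}.
\end{multline*}
\end{proposition*}
\begin{IEEEproof}
See Appendix.
\end{IEEEproof}

The condition $n\ge2$ only says that the sample variances are defined. The bound is at most the expected value of the right side of (\ref{eq:original}).

\section{Conclusion}
\label{sec:conclusion}

We have proved a stronger form of the error bound of \cite{meier} from elementary inequalities. The simplification comes from comparing two sample variances with each other, rather than comparing each sample standard deviation with its true value. The selection lemma uses no property of the neighborhoods, so it applies to any rule that picks the smallest sample variance among possibly dependent samples, each of which is i.i.d.\ in $[0,1]$.

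\appendix

We first bound an exponential moment of the sample variance, using Hoeffding's pairing argument. We then bound the probability of a wrong selection and deduce the theorem.

\begin{fact}
\label{fact:moment}
Let $X_1,\ldots,X_N$ be i.i.d.\ in $[0,1]$, with variance $\sigma^2$ and sample variance $s^2$. For every integer $h$ with $1\le h\le N/2$ and every $\lambda>0$,
\begin{equation*}
\E\,\lambda^{2hs^2}\le e^{2h(\lambda-1)\sigma^2}.
\end{equation*}
\end{fact}
\begin{IEEEproof}
Let $\pi$ be a uniformly random permutation of $\{1,\ldots,N\}$, independent of the sample. For $j=1,\ldots,h$ put $W_j=(X_{\pi(2j-1)}-X_{\pi(2j)})^2$. Given the sample, each $W_j$ has mean
\begin{equation*}
\frac{1}{N(N-1)}\sum_{t\ne u}(X_t-X_u)^2=2s^2 .
\end{equation*}
Unconditionally, the $W_j$ are i.i.d.\ in $[0,1]$ with mean $2\sigma^2$, because the permuted sample is again i.i.d.\ and the pairs are disjoint. Therefore
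\begin{align*}
\E\,\lambda^{2hs^2}
&\overset{(a)}{\le}\E\,\lambda^{W_1+\cdots+W_h}
=\big(\E\,\lambda^{W_1}\big)^h\\
&\overset{(b)}{\le}\big(1+2(\lambda-1)\sigma^2\big)^h
\le e^{2h(\lambda-1)\sigma^2}.
\end{align*}
Here ($a$) is Jensen's inequality for the convex function $w\mapsto\lambda^w$, applied given the sample. Step ($b$) uses the same convexity in the form $\lambda^w\le1+(\lambda-1)w$ for $w\in[0,1]$.
\end{IEEEproof}

\begin{lemma}
\label{lemma:selection}
Let Assumption \ref{as:sample} hold and put $h=\lfloor n/2\rfloor$. For every $m$,
\begin{equation*}
P\big[s_m^2\le s_*^2\big]\le e^{-h(\sigma_m-\sigma_*)^2}.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
For every $\lambda\ge1$,
\begin{align*}
P\big[s_m^2\le s_*^2\big]
&\overset{(c)}{\le}\E\,\lambda^{h(s_*^2-s_m^2)}\\
&\overset{(d)}{\le}\big(\E\,\lambda^{2hs_*^2}\big)^{1/2}
\big(\E\,\lambda^{-2hs_m^2}\big)^{1/2}\\
&\overset{(e)}{\le}\exp\big[h(\lambda-1)\sigma_*^2+h(\lambda^{-1}-1)\sigma_m^2\big],
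\end{align*}
where ($c$) is Markov's inequality, ($d$) is Cauchy--Schwarz, and ($e$) is Fact \ref{fact:moment} with bases $\lambda$ and $1/\lambda$. If $\sigma_*>0$, take $\lambda=\sigma_m/\sigma_*$, which makes the exponent $-h(\sigma_m-\sigma_*)^2$. If $\sigma_*=0$, let $\lambda\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem]
By (\ref{eq:error}), if $|z-\hat z|\ge\epsilon$, then either $|c-\hat\mu_*|\ge\epsilon$ or $s_m^2\le s_*^2$ for some $m\ne m^*$. Since $n_*\ge2$,
\begin{equation}
\E(c-\hat\mu_*)^2\le2\rho^2+2\,\E(\hat\mu_*-\mu_*)^2\le2\rho^2+\sigma_*^2 ,
\label{eq:second}
\end{equation}
where we used $\E(\hat\mu_*-\mu_*)^2=\sigma_*^2/n_*$. Markov's inequality for the first event and Lemma \ref{lemma:selection} for the other $M-1$ events give (\ref{eq:general}). The bound (\ref{eq:main}) follows from $\rho\le\sigma_*$ and $\lfloor n/2\rfloor\ge(n-1)/2$. Its two terms are at most the first and third terms of (\ref{eq:original}).
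\end{IEEEproof}

This completes the proof of the bound of \cite{meier}. It remains to treat the extension to random sizes.

\begin{IEEEproof}[Proof of Proposition]
Conditional on $n_m$ alone, the residuals in $B_m$ are i.i.d.\ with distribution $f_m$. Conditioning on $n_*$ shows that (\ref{eq:second}) holds with the expectations involving $\hat\mu_*$ restricted to $\{n_*\ge2\}$. This gives the term $3\sigma_*^2/\epsilon^2$.

For the selection, put $D_m(\lambda)=s_m^2\ln\lambda-(\lambda-1)\sigma_m^2$ and $h_m=\lfloor n_m/2\rfloor$. On $\{n_m\ge2\}$, Fact \ref{fact:moment} reads $\E[e^{2h_mD_m(\lambda)}\mid n_m]\le1$. By Markov's inequality and $h_m\ge(n-1)/2$, for every $m$ and every fixed $\lambda>0$,
\begin{equation}
P\big[D_m(\lambda)\ge\Delta^2/2,\ n_m\ge2\big]\le\E\,e^{-(n-1)\Delta^2/2}.
\label{eq:tail}
\end{equation}
Suppose now that $n\ge2$ and $s_m^2\le s_*^2$ for some $m\ne m^*$. If $\sigma_*>0$, then $\lambda=\sigma_m/\sigma_*$ gives
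\begin{equation*}
D_*(\lambda)+D_m(1/\lambda)=(s_*^2-s_m^2)\ln\lambda+(\sigma_m-\sigma_*)^2\ge\Delta^2,
\end{equation*}
so one of the two summands on the left is at least $\Delta^2/2$. If $\sigma_*=0$, then $s_m^2=s_*^2=0$ almost surely on this event, and $D_m(1/2)=\sigma_m^2/2\ge\Delta^2/2$. A wrong selection thus implies one of at most $2(M-1)$ events of the form (\ref{eq:tail}), and the union bound finishes the proof.
\end{IEEEproof}

\end{document}
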